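# Memory growth of partition-based distributed full-information estimation for generic linear processes, with application to cascade and recycle networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For an unconstrained linear process, centralized full-information estimation can be carried out by a Kalman filter, which stores one state vector. We ask how much must be stored to carry out the distributed full-information estimation (DFIE) of Li, Law and Yin, in which subsystems exchange smoothed trajectories once per sampling instant. First, we derive its exact recursion. It differs from the distributed Kalman filter (DKF), previously stated to be its solution, by a sum over past innovations. This sum has bounded length on acyclic networks. Second, we study the least number $M_k$ of real variables, depending continuously on the data, that any algorithm must hold at instant $k$ to reproduce DFIE exactly. For every interconnection graph, all subsystem dimensions with no more outputs than states, and almost all models and weights, we prove that $M_k=\mu k+O(1)$. The integer $\mu$ is a maximum flow from the sensors to the cycles of the graph. If every subsystem has a sensor, a finite-dimensional filter therefore exists generically if and only if the graph is acyclic. A cascade example shows that either of DFIE and DKF can converge while the other diverges. For a weakly coupled ring of identical scalar subsystems, approximating the stationary gain within $\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ states.

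**Keywords:** Distributed state estimation, partition-based framework, full-information estimation, minimal realization

## Introduction

State estimators for large process networks are often built by assigning one local estimator to each unit and letting neighboring estimators exchange their results. Many such designs start from a least-squares problem over the whole measurement history. In the centralized, linear and unconstrained case, the Kalman filter solves this full-information problem exactly. The past is then summarized by one state vector, and moving horizon estimation has an exact arrival cost [1]. It is natural to ask whether such a summary survives partitioning.

Existing partition-based methods have finite memory by construction. In Farina et al [2], moving horizon estimators were proposed, one of which uses the trajectories that the neighbors computed at the preceding instant. In Schneider and Marquardt [3], local problems are solved iteratively within each sampling period. In Farina and Carli [4], a distributed Kalman filter was designed directly in recursive form.

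In Li et al [5], a distributed full-information estimation (DFIE) problem was formulated, and a distributed Kalman filter (DKF) was presented as its analytical solution. In Li and Yin [6], a variant of this problem was used to derive recursive approximations of arrival costs. The identity asserted in [5] would mean that DFIE needs no more memory than the centralized filter. However, its derivation replaces a neighbor's smoothed estimate $\hat x^l_{0|1}$ by the filtered estimate $\hat x^l_{0|0}$ when computing $\hat x^i_{1|2}$, and the two estimators generally differ from $k=2$ onward. The stability theorem in [5] concerns the recursive filter and does not use this identity. To our knowledge, it has not been asked whether any other finite-dimensional recursion solves DFIE, or how much memory an exact solution needs.

Several earlier ideas are relevant. In Whittle and Rudge [7], the optimal linear solution of a decentralized control problem was found to be infinite-dimensional. The link between state dimension and Hankel rank is classical [8]. In van der Woude [9], the generic rank of a structured transfer matrix was expressed through disjoint paths. In Poljak [10], the maximum rank of a power of a patterned matrix was expressed through independent walks. Our upper bound uses a cut argument of the same kind. These results do not give our lower bound, because the matrices generated by DFIE grow with time while depending on a fixed number of parameters.

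In this paper, we determine the generic memory of linear unconstrained DFIE up to an additive constant. There are three steps: 1) we derive the exact recursion of DFIE; 2) we bound its memory from above, for all parameters, by a minimum cut; 3) we show that this bound is attained, up to a constant, for almost all parameters. Three case studies treat the numerical example of [5], the effect of the missing terms on stability, and approximation in steady state.

## Preliminaries

### Notation

Let $\mathbb I=\{1,\dots,n\}$. A superscript $i$ denotes the part of a vector that belongs to subsystem $i$, and $A_{[:,i]}$ is the $i$th block column of $A$. We write $\|z\|_P^2=z^{\mathrm T}Pz$, and $\delta_{jk}$ is the Kronecker symbol. We repeatedly use the fact that an entrywise limit of matrices of rank at most $m$ has rank at most $m$.

### System description

Consider the subsystems

$$x^i_{k+1}=A_{ii}x^i_k+\sum_{l\ne i}A_{il}x^l_k+w^i_k,\qquad y^i_k=C_ix^i_k+v^i_k,\qquad i\in\mathbb I, \tag{1}$$

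with $x^i_k\in\mathbb R^{n_i}$ and $y^i_k\in\mathbb R^{p_i}$. Set $n_x=\sum n_i$, $n_y=\sum p_i$, and

$$A=[A_{il}],\qquad D=\mathrm{diag}\{A_{ii}\},\qquad E=A-D,\qquad C=\mathrm{diag}\{C_i\}.$$

The following assumption holds throughout.

**Assumption 1.** For each $i$, $n_i\ge1$ and $0\le p_i\le n_i$.

Fix a directed graph $\mathcal G$ on $\mathbb I$ without self-loops. The parameters $(A,C,P_0,Q,R)$ are *admissible* if $A_{il}=0$ for $i\neq l$ unless $l\to i$ is an arc, and the weights $P_0=\mathrm{diag}\{P_{i,0}\}$, $Q=\mathrm{diag}\{Q_i\}$, $R=\mathrm{diag}\{R_i\}$ are positive definite. The admissible parameters form an open subset of a Euclidean space. "Almost all" refers to Lebesgue measure on it.

### Distributed full-information estimation

Let $\hat x_{j|k}$ be the estimate of $x_j$ computed at instant $k$, and let

$$\nu_k=y_k-CA\hat x_{k-1|k-1},\qquad k\ge1,$$

be the innovation. After the equality constraints are eliminated, the DFIE of [5] defines $(\hat x^i_{0|k},\dots,\hat x^i_{k|k})$ as the unique minimizer of

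$$\begin{aligned}
\Phi^i_k={}&\|z_0-\bar x^i_0\|^2_{P_{i,0}^{-1}}+\sum_{j=0}^{k-1}\|z_{j+1}-A_{ii}z_j-(E\hat x_{j|k-1})^i\|^2_{Q_i^{-1}}+\sum_{j=0}^{k}\|y^i_j-C_iz_j\|^2_{R_i^{-1}}\\
&+\sum_{j=1}^{k}\sum_{l\ne i}\|\nu^l_j-C_lA_{li}(z_{j-1}-\hat x^i_{j-1|j-1})\|^2_{R_l^{-1}},
\end{aligned}\tag{2}$$

where $\bar x_0$ is a fixed initial guess.

The DKF of [5] is $\hat x_{k|k}=A\hat x_{k-1|k-1}+L_k\nu_k$. The block rows of $L_k$ are given by

$$\begin{aligned}
Y_{i,k}&=CA_{[:,i]}P_{i,k-1|k-1}A_{ii}^{\mathrm T}+C_{[:,i]}Q_i,\\
L_{i,k}&=Y_{i,k}^{\mathrm T}\big(CA_{[:,i]}P_{i,k-1|k-1}A_{[:,i]}^{\mathrm T}C^{\mathrm T}+C_{[:,i]}Q_iC_{[:,i]}^{\mathrm T}+R\big)^{-1},\\
P_{i,k|k}&=A_{ii}P_{i,k-1|k-1}A_{ii}^{\mathrm T}+Q_i-L_{i,k}Y_{i,k},
\end{aligned}\tag{3}$$

with $P_{i,0|0}^{-1}=P_{i,0}^{-1}+C_i^{\mathrm T}R_i^{-1}C_i$.

### Problem formulation

**Definition 1.** The *memory* $M_k$ of DFIE is the least $m$ for which there is a continuous map $\zeta:\mathbb R^{(k+1)n_y}\to\mathbb R^m$ such that every $\hat x_{t|t}$, $t\ge k$, is determined by $\zeta(y_0,\dots,y_k)$ and $y_{k+1},\dots,y_t$.

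Any recursion that generates the DFIE estimates, with a state that depends continuously on the data, has at least $M_k$ state variables at instant $k$. The recursion may be nonlinear, time-varying or centralized. Data-independent quantities, such as gains, are not counted. Storing the whole record gives $M_k\le(k+1)n_y$, whereas equality with the DKF would give $M_k\le n_x$. Our objective is to determine the growth of $M_k$.

## Exact recursion for distributed full-information estimation

For $k\ge1$, set $\hat x_{k|k-1}=A\hat x_{k-1|k-1}$ and define the revisions

$$d_{j,k}=\hat x_{j|k}-\hat x_{j|k-1}\quad(0\le j\le k),\qquad \mathbf d_k=\mathrm{col}\{d_{0,k},\dots,d_{k-1,k}\}.$$

The vector $\mathbf d_0$ is empty. Below, blocks are taken by subsystem, so that $\mathbf d^i_k\in\mathbb R^{kn_i}$.

**Proposition 1.** *There are data-independent matrices, rational in the parameters, such that*

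$$\mathbf d_k=T_k\mathbf d_{k-1}+B_k\nu_k,\qquad d_{k,k}=H_k\mathbf d_{k-1}+L_k\nu_k. \tag{4}$$

*They have the following properties.*

*(a) The $(i,l)$ blocks of $T_k$ and $H_k$ vanish unless $l\to i$.*

*(b) The $(i,l)$ block of $B_k$ vanishes unless $l=i$ or $i\to l$. The $i$th block row of $B_k$ has rank at most $n_i$.*

*(c) $L_k$ is the gain in (3).*

*Consequently, DFIE satisfies*

$$\hat x_{k|k}=A\hat x_{k-1|k-1}+L_k\nu_k+\sum_{\tau=1}^{k-1}K_{k,\tau}\nu_\tau,\qquad K_{k,\tau}=H_kT_{k-1}\cdots T_{\tau+1}B_\tau. \tag{5}$$

**Proof.** Modify the data in (2) by replacing $\hat x_{j|k-1}$ with $\hat x_{j|k-2}$ for $j\le k-2$, $y^i_k$ with $C_i\hat x^i_{k|k-1}$, and $\nu^l_k$ with zero. The modified cost is $\Phi^i_{k-1}$ plus nonnegative terms that vanish at $z_j=\hat x^i_{j|k-1}$, $0\le j\le k$. This point is therefore its minimizer.

A least-squares solution is linear in its data. Subtracting the two solutions shows that $(d^i_{0,k},\dots,d^i_{k,k})$ minimizes

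$$\begin{aligned}
&\|z_0\|^2_{P_{i,0}^{-1}}+\sum_{j=0}^{k-1}\|z_{j+1}-A_{ii}z_j-u^i_j\|^2_{Q_i^{-1}}+\sum_{j=0}^k\|\delta_{jk}\nu^i_k-C_iz_j\|^2_{R_i^{-1}}\\
&\quad+\sum_{j=1}^k\sum_{l\ne i}\|\delta_{jk}\nu^l_k-C_lA_{li}z_{j-1}\|^2_{R_l^{-1}},
\end{aligned}\tag{6}$$

where $u_j=Ed_{j,k-1}$ for $j\le k-2$, and $u_{k-1}=0$. This gives (4), (a), and the zero pattern in (b).

The matrices $B_k$ and $L_k$ are obtained by setting $u=0$. The terms of (6) that contain $z_0,\dots,z_{k-2}$ do not contain $\nu_k$. At the minimizer, these variables are thus linear functions of $z_{k-1}\in\mathbb R^{n_i}$, which completes (b).

For $u=0$, (6) is also the maximum a posteriori problem for the Gaussian model $z_j=A_{ii}z_{j-1}+w_{j-1}$ with observations

$$C_iz_0+v_0,\qquad CA_{[:,i]}z_{j-1}+C_{[:,i]}w_{j-1}+v_j\quad(1\le j\le k).$$

The variables $z_0$, $w_j$, $v_0$ and $v_j$ ($j\ge1$) are independent and centered, with covariances $P_{i,0}$, $Q_i$, $R_i$ and $R$. The last observed value is $\nu_k$, and the others are zero. Successive Gaussian conditioning gives the covariances in (3) and the final mean $L_{i,k}\nu_k$. This proves (c). Iterating (4) gives (5). $\square$

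For later use we record the normal equations of (6). Set $h=C^{\mathrm T}R^{-1}\nu_k$ and

$$U=C^{\mathrm T}R^{-1}C,\qquad V=U+\mathrm{diag}_i\Big\{\sum_{l\ne i}A_{li}^{\mathrm T}C_l^{\mathrm T}R_l^{-1}C_lA_{li}\Big\}.$$

Then

$$\begin{aligned}
&\pi_0=P_0^{-1}d_{0,k},&&\pi_j=Q^{-1}(d_{j,k}-Dd_{j-1,k}-u_{j-1})&&(1\le j\le k),\\
&\pi_k+Ud_{k,k}=h,&&\pi_j-D^{\mathrm T}\pi_{j+1}+Vd_{j,k}=\delta_{j,k-1}E^{\mathrm T}h&&(0\le j<k).
\end{aligned}\tag{7}$$

**Corollary 1.** *If $\mathcal G$ is acyclic and its longest path has $m$ arcs, then $K_{k,\tau}=0$ for $k-\tau>m$. Hence (5) is an exact filter with at most $n_x+mn_y$ states.*

**Proof.** By (a), a nonzero block of $H_kT_{k-1}\cdots T_{\tau+1}$ requires a walk with $k-\tau$ arcs. $\square$

**Remark 1.** If $\hat x_{j|k-1}$ in (2) is replaced by $\hat x_{j|j}$, the proof of Proposition 1 gives $u=0$. The DKF thus solves a different full-information problem, in which transmitted estimates are never revised.

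Let $\mathcal K_k=[K_{t,\tau}]$ be the matrix with block rows $t>k$ and block columns $1\le\tau\le k$.

**Lemma 1.** $\operatorname{rank}\mathcal K_k\le M_k\le\operatorname{rank}\mathcal K_k+n_x$.

**Proof.** The initial guess adds only a known offset, so take $\bar x_0=0$. Let $\mathcal N$ be the space of records $(y_0,\dots,y_k)$ that, continued by zeros, give $\hat x_{t|t}=0$ for all $t\ge k$. Under a common continuation, two records give the same estimates for all $t\ge k$ exactly when their difference lies in $\mathcal N$.

The quotient map by $\mathcal N$ is therefore allowed in Definition 1, and every allowed map is injective on a complement of $\mathcal N$. By invariance of domain, a Euclidean space has no continuous injection into one of smaller dimension. Hence $M_k=\operatorname{codim}\mathcal N$.

The map from a record to $(y_0,\nu_1,\dots,\nu_k)$ is a linear bijection. By (5) and induction on $t$, the record lies in $\mathcal N$ exactly when $\hat x_{k|k}=0$ and $\mathcal K_k\,\mathrm{col}\{\nu_1,\dots,\nu_k\}=0$. $\square$

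## Memory analysis

### The memory rate of a graph

**Definition 2.** For $S\subseteq\mathbb I$, the *cycle capacity* $\gamma(S)$ is the largest total length of a family of directed cycles within $S$ in which each vertex $i$ lies on at most $n_i$ cycles. Repetition is allowed.

A *cyclic component* is a strongly connected component of $\mathcal G$ that contains a cycle. For a union of strongly connected components, $\gamma$ is the sum of the capacities of the cyclic ones.

**Definition 3.** A *route* is a triple $(l,i,S)$, where $i=l$ or $i\to l$, and $S$ is a cyclic component that contains $i$ or is reachable from $i$. The *memory rate* $\mu$ is the largest size of a family of routes, with repetition allowed, in which

- each $l$ is the first entry at most $p_l$ times;
- each $i$ is the second entry at most $n_i$ times;
- each $S$ is the third entry at most $\gamma(S)$ times.

Along a route, a measurement of subsystem $l$ revises the past of subsystem $i$, and that revision then circulates in $S$. The number $\mu$ is a maximum flow in a network with three layers. By the max-flow min-cut theorem [11], there are sets $X_1,X_2\subseteq\mathbb I$ and a set $X_3$ of cyclic components such that every route has $l\in X_1$, $i\in X_2$ or $S\in X_3$, and

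$$\mu=\sum_{l\in X_1}p_l+\sum_{i\in X_2}n_i+\sum_{S\in X_3}\gamma(S). \tag{8}$$

### Upper bound

**Lemma 2.** *Suppose that no arc leaves the nonempty set $S\subseteq\mathbb I$. There is an integer $N$, depending only on $\mathcal G$ and the dimensions, such that for all $k\ge1$ the restriction of $T_{k+N}\cdots T_{k+1}$ to vectors supported on $S$ has rank at most $\gamma(S)(k+N)$.*

**Proof.** The number $\gamma(S)$ is the maximum total arc flow of an integer circulation in $S$ with throughput at most $n_i$ at vertex $i$. After splitting each vertex into two, this is a network flow problem with integer data. Its linear relaxation and the dual both have integer optima [11]. Thus there are integers $\theta_i\ge0$ and $\phi_i$ with

$$\sum_{i\in S}n_i\theta_i=\gamma(S),\qquad \phi_i+1\le\phi_l+\theta_l\quad\text{for every arc }l\to i\text{ in }S.$$

Let $\phi^*=\max\phi_i$, and choose $N>\phi^*-\min\phi_i$. Along a walk $i_0\to\dots\to i_N$ in $S$, the numbers $\psi_s=\phi_{i_s}+s$ satisfy

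$$\psi_0\le\phi^*<\psi_N,\qquad\psi_{s+1}\le\psi_s+\theta_{i_s}.$$

Hence some pair $(i_s,s)$ belongs to

$$X=\{(i,s):\ 0\le s<N,\ \ \phi^*-\theta_i<\phi_i+s\le\phi^*\}.$$

Each vertex $i$ occurs in at most $\theta_i$ pairs of $X$.

By Proposition 1(a), the matrix product is a sum over such walks. Group the walks by the first pair $(i,s)\in X$ that they meet. Each group factors through the space of $\mathbf d^i_{k+s}$, whose dimension is at most $n_i(k+N)$. Summing over $X$ proves the claim. $\square$

**Proposition 2.** *There is a constant $c$, depending only on $\mathcal G$ and the dimensions, such that $\operatorname{rank}\mathcal K_k\le\mu k+c$ for all admissible parameters and all $k\ge1$.*

**Proof.** Split each $B_\tau$ into three parts: the block columns in $X_1$, the remaining blocks in the block rows in $X_2$, and the rest. This splits $\mathcal K_k$ into three summands. By Proposition 1(b), the first two have ranks at most $k\sum_{X_1}p_l$ and $k\sum_{X_2}n_i$.

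Consider all $i\notin X_2$ for which some $l\notin X_1$ satisfies $l=i$ or $i\to l$. Let $S^*$ consist of these vertices and all vertices reachable from them. The third part of $B_\tau$ has its range supported on $S^*$, and no arc leaves $S^*$. Every cyclic component within $S^*$ belongs to $X_3$, so $\gamma(S^*)\le\sum_{X_3}\gamma(S)$.

If $S^*$ is empty, the third summand is zero. Otherwise, apply Lemma 2. The block rows $t>k+N$ of the third summand have rank at most $\gamma(S^*)(k+N)$, and there are only $Nn_x$ other rows. The result follows from (8). $\square$

### Lower bound

Let $\rho_k$ be the maximum of $\operatorname{rank}\mathcal K_k$ over all admissible parameters, and write $\Gamma=(CA)^{\mathrm T}$. We first bound $\rho_k$ by the rank of an explicit family of linear forms.

**Lemma 3.** *Let $(A,C)$ be admissible. Let $e_1,\dots,e_\mu$ be distinct, simple, nonzero eigenvalues of $E$, with left eigenvectors $\ell_b^{\mathrm T}E=e_b\ell_b^{\mathrm T}$. Then $\rho_k$ is at least the rank, over $\mathbb C$, of the forms*

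$$Z_{b,s}(\nu)=\ell_b^{\mathrm T}(D^{\mathrm T})^s\,\Gamma\sum_{\tau=s+1}^ke_b^{-\tau}\nu_\tau,\qquad 1\le b\le\mu,\quad 0\le s<k. \tag{9}$$

**Proof.** Let $r_b$ be the right eigenvector with $\ell_b^{\mathrm T}r_b=1$, and set $\kappa_b=\ell_b^{\mathrm T}Dr_b$. We may assume that $D$ is nonsingular and all $\kappa_b\ne0$. Indeed, both conditions hold for $D+\epsilon I$ with small $\epsilon\ne0$, and the conclusion passes to the limit $\epsilon\to0$.

First, take $P_0=Q=I$ and $R=\eta^{-1}I$, and let $\eta\to0$. The equations (7) remain uniquely solvable at $U=V=0$. Hence $\eta^{-1}\mathcal K_k$ converges to a matrix $\mathcal K^0_k$ of rank at most $\rho_k$. Its blocks $K^0_{t,\tau}$ are the responses of $d_{t,t}$ to $\nu_\tau$ in the recursion

$$\begin{aligned}
d_{0,t}&=(D^{\mathrm T})^{t-1}\Gamma\nu_t,\\
d_{j,t}&=Dd_{j-1,t}+Ed_{j-1,t-1}+(D^{\mathrm T})^{t-1-j}\Gamma\nu_t\qquad(1\le j<t),\\
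d_{t,t}&=Dd_{t-1,t}+C^{\mathrm T}\nu_t.
\end{aligned}\tag{10}$$

Let $W(m,s)$ be the sum of all products of $m$ factors $E$ and $s$ factors $D$. We set $W(0,0)=I$, and $W=0$ if an argument is negative. For $(m,s)\ne(0,0)$,

$$W(m,s)=DW(m,s-1)+EW(m-1,s).$$

By induction, the response of (10) to $\nu_\tau$ alone is

$$d_{j,\tau+m}=\sum_{q=0}^{\tau-1}W(m,j-q-m)(D^{\mathrm T})^{\tau-1-q}\Gamma\nu_\tau,\qquad 0\le j<\tau+m.$$

Therefore

$$K^0_{t,\tau}=D\sum_{s=0}^{\tau-1}W(t-\tau,s)(D^{\mathrm T})^s\Gamma,\qquad t>\tau. \tag{11}$$

Next, apply (11) to the admissible pair $(\delta A,C)$, where $\delta>0$. Removing the invertible row factors $\delta^{t+2}D$ and column factors $\delta^{-\tau}$ shows that

$$\mathcal F_\delta=\Big[\sum_{s=0}^{\tau-1}\delta^{2s}W(t-\tau,s)(D^{\mathrm T})^s\Gamma\Big]_{t>k,\ 1\le\tau\le k}$$

has rank at most $\rho_k$.

Let $G(\sigma)=(I-\sigma E)^{-1}$, so that $\sum_m\sigma^mW(m,s)=(GD)^sG$. For $t>k$, the $t$th block of $\mathcal F_\delta\nu$ is the coefficient of $\sigma^t$ in the rational function

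$$f(\sigma)=\sum_{s=0}^{k-1}\delta^{2s}(GD)^sG\,(D^{\mathrm T})^s\Gamma\sum_{\tau=s+1}^k\sigma^\tau\nu_\tau.$$

Thus $f$ is a polynomial whenever $\mathcal F_\delta\nu=0$.

Near $\sigma=1/e_b$, the matrix $G$ equals $r_b\ell_b^{\mathrm T}/(1-\sigma e_b)$ plus a holomorphic function. The term of $f$ with index $s$ has a pole of order at most $s+1$ there. The Laurent coefficient of $(1-\sigma e_b)^{-s-1}$ in $\ell_b^{\mathrm T}f$ is consequently the linear form

$$\delta^{2s}\big(\kappa_b^sZ_{b,s}(\nu)+O(\delta^2)\big).$$

All these forms vanish on $\ker\mathcal F_\delta$, so together they have rank at most $\rho_k$. Divide each by $\delta^{2s}\kappa_b^s$ and let $\delta\to0$. $\square$

Fix an optimal family of routes $(l_a,i_a,S_a)$, $a=1,\dots,\mu$. Choose distinct state coordinates $\alpha_1,\dots,\alpha_\mu$, with $\alpha_a$ in subsystem $i_a$. The second constraint in Definition 3 makes this possible.

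**Lemma 4.** *There is a nonempty open set of admissible matrices $E$, each with distinct, simple, nonzero eigenvalues $e_1,\dots,e_\mu$ whose left eigenvectors satisfy $(\ell_a)_{\alpha_a}\ne0$ for all $a$.*

**Proof.** In each cyclic component, take a family of cycles that attains $\gamma(S)$. Assign different state coordinates to different visits to a subsystem. This gives disjoint cycles of state coordinates. Let $E^0$ have weight $j$ on the arcs of the $j$th cycle and zeros elsewhere.

The nonzero eigenvalues of $E^0$ are simple, and $\gamma(S)$ of them come from cycles in $S$. We can thus assign to each route its own eigenvalue $e_a$, coming from a cycle $O_a$ in $S_a$. On a small ball around $E^0$, these eigenvalues stay distinct, simple and nonzero, and their left eigenvectors can be chosen analytic in $E$. A finite product of nonzero analytic functions on a ball is nonzero. It therefore suffices to show, for each $a$ separately, that $(\ell_a)_{\alpha_a}$ does not vanish identically.

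If $\alpha_a\in O_a$, this holds at $E^0$, because a left eigenvector of a weighted cycle has no zero entry on that cycle. Otherwise, there is a path of admissible entries from $\alpha_a$ that first meets $O_a$ through its last arc $q\to q'$. Add small positive weights along this path.

In the resulting matrix, no arc leaves $O_a$ and only $q\to q'$ enters it. Let $E'$ be the principal submatrix on the coordinates outside $O_a$. The eigenvector equation gives

$$(\ell_a)_{\alpha_a}=(\ell_a)_{q'}\,E_{q'q}\,\big[(e_aI-E')^{-1}\big]_{q\alpha_a}.$$

The first two factors are nonzero. The last is a nonzero rational function of $e_a$, since $E'$ is nonnegative and $(E'^m)_{q\alpha_a}>0$ for some $m\ge0$. A slight change of the weight on $O_a$ rescales $e_a$ and leaves $E'$ fixed, so it makes this factor nonzero. $\square$

**Proposition 3.** $\rho_k\ge\mu k-\mu^2$ *for all $k\ge1$.*

**Proof.** We may assume $\mu\ge1$ and $k\ge2$. Take $D$ diagonal, with a real entry $\lambda_a$ at coordinate $\alpha_a$ and zeros elsewhere.

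We first show that the columns $\alpha_1,\dots,\alpha_\mu$ of $CA$ can be independent. At most $p_l\le n_l$ routes have first entry $l$. Hence we can choose distinct state coordinates $\alpha'_a$ in the subsystems $l_a$, with $\alpha'_a=\alpha_a$ whenever $l_a=i_a$. Let $A$ map coordinate vector $\alpha_a$ to coordinate vector $\alpha'_a$, with all other columns zero. Let $C$ map the latter vectors to distinct output coordinate vectors. This choice is admissible, has the required form of $D$, and gives independent columns.

Some $\mu\times\mu$ minor of those columns is therefore a nonzero polynomial in $(\lambda,E,C)$. Fix $C$, and $E$ in the open set of Lemma 4, so that this minor is still a nonzero polynomial in $\lambda$.

Write $\ell_{ba}=(\ell_b)_{\alpha_a}$, and define

$$\Psi(z)=\Big[\frac{\ell_{ba}}{e_b\lambda_a-z}\Big]_{b,a=1}^{\mu}.$$

Multiply $\det\Psi(1)$ by $\prod_a(e_a\lambda_a-1)$ and let $\lambda_a\to1/e_a$ in $\mathbb C$. The limit is $\prod_a\ell_{aa}\ne0$, so $\det\Psi(1)$ is a nonzero rational function of $\lambda$. We can thus fix nonzero real $\lambda_a$ for which both the minor and $\det\Psi(1)$ are nonzero.

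Set $\xi_{a,\tau}=\lambda_a^\tau(\Gamma\nu_\tau)_{\alpha_a}$. Since the minor is nonzero, the vectors $\xi_2,\dots,\xi_k\in\mathbb C^\mu$ can be prescribed freely. For $1\le s<k$, (9) becomes

$$e_b^sZ_{b,s}=\sum_{\tau=s+1}^k\sum_{a=1}^\mu\ell_{ba}(e_b\lambda_a)^{-(\tau-s)}\xi_{a,\tau}.$$

This is the $b$th entry of the coefficient of $z^{k-1-s}$ in $\Psi(z)\sum_{\tau=2}^k\xi_\tau z^{k-\tau}$. These forms therefore have the same rank as multiplication by $\Psi$ on $\big(\mathbb C[[z]]/(z^{k-1})\big)^\mu$.

By the Smith form over $\mathbb C[[z]]$, the nullity of this map is at most the order of vanishing of $\det\Psi$ at zero. The function

$$\det\Psi(z)\prod_{a,b}(e_b\lambda_a-z)$$

is a nonzero polynomial of degree at most $\mu^2-\mu$, which bounds that order. The rank is thus at least $\mu(k-1)-(\mu^2-\mu)$. Lemma 3 completes the proof. $\square$

**Theorem 1.** *Fix a graph $\mathcal G$ and dimensions satisfying Assumption 1. There is a constant $c$, depending only on these, such that for almost all admissible parameters*

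$$\mu k-\mu^2\ \le\ M_k\ \le\ \mu k+c\qquad\text{for all }k\ge1.$$

*The upper bound holds for all admissible parameters. Moreover:*

*(a) If every subsystem has a sensor, then for almost all parameters $M_k$ is bounded if and only if $\mathcal G$ is acyclic.*

*(b) If $\mathcal G$ is strongly connected and $n\ge2$, then $\mu=\min\{n_y,\gamma(\mathbb I)\}$.*

**Proof.** The upper bound follows from Lemma 1 and Proposition 2. For each $k$, some minor of $\mathcal K_k$ of order $\rho_k$ is a nonzero rational function of the parameters. Hence $\operatorname{rank}\mathcal K_k=\rho_k$ outside a null set. Remove the union of these sets over $k$, and apply Lemma 1 and Proposition 3.

For (a), an acyclic graph has no route, while any vertex $i$ of a cyclic component $S$ gives the feasible route $(i,i,S)$. For (b), Definition 3 gives $\mu\le\min\{n_y,\gamma(\mathbb I)\}$. Routes of the form $(i,i,\mathbb I)$ attain this value, since $p_i\le n_i$. $\square$

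**Remark 2.** The rate does not depend on the strength of the coupling. The graph of the four-reactor process in [5] has a cycle through all four subsystems, each with two states, so $\gamma(\mathbb I)=8$ and $\mu=n_y$. For a generic linear model on this graph, an exact algorithm can save only a bounded number of variables compared with storing every measurement. In contrast, a star of measured scalar subsystems with two-way links has $\mu=2$, whatever its size.

**Remark 3.** The lower bound cannot hold for all parameters. For example, $D=0$ gives $H_k=0$ in (4), and DFIE then coincides with the DKF on any graph.

## Applications

### Case study I: a prescribed linear plant

Theorem 1 lets the plant vary. The next result covers a fixed plant.

**Proposition 4.** *If $D$ and $E$ are nonsingular and $CA$ has full row rank, then for almost all weights $kn_y\le M_k\le(k+1)n_y$ for all $k\ge1$.*

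**Proof.** It suffices to show that $\mathcal K^0_k$ has full column rank. The limit in Lemma 3 then gives a full-order minor of $\mathcal K_k$ that is a nonzero rational function of the weights.

Let $\mathcal K^0_k\nu=0$, and run (10) with $\nu_t=0$ for $t>k$. Then $d_{t,t}=0$, and hence $d_{t-1,t}=0$, for $t>k$. For these $t$ and $j\le t-2$,

$$Dd_{j,t}=d_{j+1,t}-Ed_{j,t-1}.$$

Induction on $t-j$ gives $d_{j,t}=0$ for $k\le j<t$. Also $d_{0,t}=0$ for $t>k$, and induction on $j$ gives $d_{j,t}=0$ for $t>k+j$. Together these imply $\mathbf d_{2k}=0$.

If $\mathbf d_t=0$, the first line of (10) gives $\nu_t=0$, and the second then gives $\mathbf d_{t-1}=0$. Descending from $t=2k$ yields $\nu=0$. $\square$

The linear example of [5] has $C_1=C_2=[1\ \ 0]$ and

$$A=\left[\begin{array}{cc|cc}0.68&0.25&0.17&0.11\\-0.09&0.98&0&-0.13\\\hline0.15&0&0.9&-0.6\\0.12&-0.01&0.1&0.89\end{array}\right].$$

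All four blocks are nonsingular, and the first and third rows are independent. Thus $2k\le M_k\le2k+2$ for almost all weights, whereas the DKF has four states.

### Case study II: a cascade of two subsystems

We now show that the additional terms in (5) can decide stability. Consider two scalar subsystems, of which only the second is measured:

$$A=\begin{bmatrix}a&0\\1&1\end{bmatrix},\quad a=\pm1,\quad C=[0\ \ 1],\quad R=1,\quad Q=\mathrm{diag}\{\tfrac94,\tfrac1{20}\},\quad P_0=\mathrm{diag}\{3,\tfrac14\}.$$

**Proposition 5.** *Suppose that there is no noise. For $a=1$, the DKF error tends to zero for every initial error, while the DFIE error diverges for some initial error. For $a=-1$, the roles are reversed.*

**Proof.** The covariances in (3) are constant, equal to $3$ and $1/5$, and $L_k=\mathrm{col}\{3a/4,1/5\}$. Substitution in (7) shows that

$$d^1_{j,k}=\tfrac34(a/4)^{k-1-j}\nu_k,\qquad j<k.$$

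The response of $d^2_{k,k}$ to the inputs $u^2_j$ in (6) is given by the Kalman recursion $z_{j+1}=\tfrac45(z_j+u^2_j)$, $z_0=0$. By Corollary 1, the only additional gain in (5) is therefore

$$K_{k,k-1}=\mathrm{col}\{0,\beta_k\},\qquad\beta_k=\tfrac{12}{25}\sum_{s=0}^{k-2}(a/5)^s.$$

The vector $\mathrm{col}\{x_k-\hat x_{k|k},\nu_k\}$ has the transition matrix

$$F_k=\begin{bmatrix}a/4&-3a/4&0\\4/5&4/5&-\beta_k\\1&1&0\end{bmatrix},$$

whose characteristic polynomial is

$$z^3-\big(\tfrac a4+\tfrac45\big)z^2+\big(\tfrac{4a}5+\beta_k\big)z-a\beta_k.$$

The DKF error is governed by the upper left $2\times2$ block. The limit of $\beta_k$ is $3/5$ for $a=1$ and $2/5$ for $a=-1$. This gives the following polynomials.

| | DKF | DFIE, in the limit |
|---|---|---|
| $a=1$ | $z^2-1.05z+0.8$ | $z^3-1.05z^2+1.4z-0.6$ |
| $a=-1$ | $z^2-0.55z-0.8$ | $z^3-0.55z^2-0.4z+0.4$ |

For $a=-1$, the quadratic is negative at $z=1$, so the DKF is unstable. The cubic has a root in $(-0.75,-0.7)$. Its other roots have sum in $(1.25,1.3)$ and product in $(0.53,0.58)$, so they form a conjugate pair inside the unit circle. A quadratic Lyapunov function for the limit matrix also works for $F_k$ when $k$ is large. Hence DFIE converges.

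For $a=1$, the roots of the quadratic have modulus $\sqrt{0.8}$. The cubic has a root in $(0.5,0.6)$. Its other roots have sum in $(0.45,0.55)$ and product in $(1,1.2)$, so they form a conjugate pair outside the unit circle. There is thus a quadratic form $J$, with two positive directions and one negative direction, such that $J(F_kz)\ge J(z)+\|z\|^2$ for large $k$.

The first two columns of $F_1$ are independent, and $\det F_k\ne0$ for $k\ge2$. The initial errors therefore generate a plane of states at every instant. At a large instant this plane contains a vector with $J>0$, and the corresponding solution grows exponentially. $\square$

### Case study III: a recycle loop in steady state

Finally, we show that the need for unbounded memory can persist after the gains have converged. Consider a ring of $n\ge2$ scalar subsystems with

$$A=aI+g\Pi,\qquad C=Q=I,\qquad R=rI,$$

where $\Pi$ is the cyclic permutation matrix, $ag\ne0$ and $r>0$.

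**Proposition 6.** *The limits $\bar K_0=\lim_kL_k$ and $\bar K_m=\lim_kK_{k,k-m}$ exist, and the stationary gain $\bar K(\sigma)=\sum_{m\ge0}\bar K_m\sigma^m$ converges near zero.*

*(a) Neither $\bar K$ nor the stationary transfer function from $y$ to $\hat x$ is rational.*

*(b) Suppose that the radius of convergence exceeds one, as it does for fixed $a,r$ and small $|g|$. Then the least order of a linear time-invariant system that approximates $\bar K$ within $\varepsilon$ on $|\sigma|\le1$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

**Proof.** Here $U=I/r$ and $V=vI$, with $v=(1+g^2)/r$. Eliminate $\pi$ from (7), index the revisions by the lag $s=k-j$, and extend the coefficient matrix by $I/r$ beyond lag $k$. The resulting operators on $\ell^2$ are block tridiagonal, uniformly bounded, and bounded below by $I/r$. Each entry is eventually constant. They and their inverses therefore converge strongly, as do the maps that give the right-hand sides. Hence the limits exist, and $\|\bar K_m\|\le c_1(c_2|g|)^m$ with $c_2$ depending only on $a$ and $r$.

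(a) Restrict to an eigenvector of $E$ with eigenvalue $\omega$. It is also an eigenvector of $E^{\mathrm T}$, with eigenvalue $\bar\omega$. For small $\sigma$, the generating functions $d_s(\sigma)$ of the response to a unit innovation form the unique $\ell^2$ solution of

$$\begin{aligned}
&\pi_0=d_0-ad_1,&&\pi_0+d_0/r=1/r,\\
&\pi_s=(1-\sigma\omega)d_s-ad_{s+1},&&\pi_s-a\pi_{s-1}+vd_s=\delta_{s1}\bar\omega/r\qquad(s\ge1).
\end{aligned}$$

Let $P(\sigma)$ be the root, positive at $\sigma=0$, of

$$a^2vP^2+(1+v-a^2-\sigma\omega)P=1, \tag{12}$$

and set $\xi=a(1-vP)$. Equation (12) says that $1/P-v=1-\sigma\omega-a\xi$. At $\sigma=0$ we have $0<vP<1$. Hence $0<a\xi<1$ and $\xi^2=a\xi(1-vP)<1$.

The sequences $d_s=\xi^{s-1}d_1$ and $\pi_s=(1/P-v)d_s$, $s\ge1$, thus lie in $\ell^2$ for small $\sigma$. They satisfy every equation that does not contain $\pi_0$. The remaining three equations give the corresponding eigenvalue of $\bar K(\sigma)$:

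$$d_0=\frac{1+a(a+\bar\omega)P}{1+r+a^2P}. \tag{13}$$

The discriminant of (12) is

$$\Delta(\sigma)=(1+v-a^2-\sigma\omega)^2+4a^2v.$$

It has two simple zeros, so $P$ is not rational. The fractional linear map (13) has determinant $a\big(ar+\bar\omega(1+r)\big)$, which vanishes for at most one of the $n$ distinct values of $\omega$. Fix any other value. Then $d_0$ is not rational.

The transfer function from $y$ to $\hat x$ on this mode is $d_0/\big(1-\sigma(a+\omega)(1-d_0)\big)$. Since $d_0$ can be recovered from it rationally, it is not rational either.

(b) Truncating the series gives the upper bound. For the lower bound, consider an approximation of order $m$ with small error $\varepsilon$. Below, $c>1$ denotes a sufficiently large constant independent of $m$ and $\varepsilon$.

Invert (13) and use $\sqrt\Delta=2a^2vP+1+v-a^2-\sigma\omega$. This gives polynomials $p,q$, with $\deg p\le m+1$ and $\deg q\le m$, such that $|(p/q)^2-\Delta|\le c\varepsilon$ on a fixed small disc $|\sigma|\le\varrho_0$. Normalize $q$ to have maximum modulus one on that disc. By Cauchy's estimates for the coefficients,

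$$|p^2-\Delta q^2|\le c^{m+1}\varepsilon$$

on any fixed bounded set.

Let $\sigma_*$ be a zero of $\Delta$. Fix a compact interval of positive radii $\varrho$ smaller than the distance to the other zero. Write

$$q=q_0\prod_j\frac{\sigma-z_j}{\varrho_0+|z_j|}.$$

The normalization gives $|q_0|\ge1$. On the circle $|\sigma-\sigma_*|=\varrho$, the $j$th factor has modulus at least $\big|\varrho-|z_j-\sigma_*|\big|/(\varrho_0+|z_j|)$. The mean over $\varrho$ of the logarithm of this bound is continuous in $z_j$ and tends to zero as $z_j\to\infty$, so it is bounded below. Summing over $j$, we find one circle on which $|\Delta q^2|\ge c^{-m-1}$.

If $\varepsilon<c^{-2m-2}$, Rouché's theorem says that $p^2$ and $\Delta q^2$ have equally many zeros inside this circle. The first number is even and the second is odd. Hence $\varepsilon\ge c^{-2m-2}$, which is the lower bound. $\square$

**Remark 4.** The principle behind (b), that a branch point rules out faster than geometric rational approximation, goes back to Gonchar [12].

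## Conclusions

We derived the exact recursion of linear unconstrained DFIE and determined its generic memory up to an additive constant. On acyclic networks, finitely many delayed innovations turn the DKF into an exact solution. If every subsystem is measured and the network has a cycle, no finite-dimensional recursion with a continuous state is exact for generic parameters, however weak the coupling. The memory then grows linearly, at a rate given by a maximum flow. The cascade example shows that stability of the DKF and stability of DFIE must be established separately. The cost of approximate implementation was determined only for the ring of Case study III, and remains open for general networks.

## Literature Cited

1. Rao CV, Rawlings JB, Lee JH. Constrained linear state estimation—a moving horizon approach. *Automatica*. 2001;37:1619–1628.
2. Farina M, Ferrari-Trecate G, Scattolini R. Moving-horizon partition-based state estimation of large-scale systems. *Automatica*. 2010;46:910–918. Revised version: arXiv:2401.17933.
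3. Schneider R, Marquardt W. Convergence and stability of a constrained partition-based moving horizon estimator. *IEEE Trans Autom Control*. 2016;61:1316–1321.
4. Farina M, Carli R. Partition-based distributed Kalman filter with plug and play features. arXiv:1507.06820.
5. Li X, Law AWK, Yin X. Partition-based distributed extended Kalman filter for large-scale nonlinear processes with application to chemical and wastewater treatment processes. arXiv:2404.06738.
6. Li X, Yin X. Approximating arrival costs in distributed moving horizon estimation: a recursive method. arXiv:2406.05966.
7. Whittle P, Rudge J. The optimal linear solution of a symmetric team control problem. *J Appl Probab*. 1974;11:377–381.
8. Dewilde P, van der Veen AJ. *Time-Varying Systems and Computations*. Kluwer; 1998.
9. van der Woude JW. A graph-theoretic characterization for the rank of the transfer matrix of a structured system. *Math Control Signals Syst*. 1991;4:33–40.
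10. Poljak S. Maximum rank of powers of a matrix of a given pattern. *Proc Amer Math Soc*. 1989;106:1137–1144.
11. Ford LR, Fulkerson DR. *Flows in Networks*. Princeton University Press; 1962.
12. Gonchar AA. A local condition of single-valuedness of analytic functions. *Math USSR Sbornik*. 1972;18:151–167.
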